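# Bayes classifiers under sample selection bias: a short proof

Claude

*Autonomous unpublished manuscript*

Hein's theorem on binary classification under sample selection bias expresses the test regression function through the training one, characterizes the points where the two Bayes classifiers agree, and gives the exact excess risk. We derive all three statements from one cancellation: the bias in the labels disappears if each label is weighted by the selection probability of the opposite label. The proof uses only Bayes' rule and sums with two terms. It includes noise-free points and ties.

## 1.1 Introduction

A hospital which records diagnoses only for referred patients sees a sample that depends on both the symptoms and the disease. The best rule for these patients need not be the best rule for the population. Selection problems of this kind are classical in econometrics [Heckman, 1979] and were formulated for classifier learning by Zadrozny [2004]. For two classes, Hein [2009, Theorem 1.3] determined exactly where the two rules agree and how much is lost elsewhere. We give a simpler proof of this theorem.

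The effect of selection on conditional class probabilities is known in two forms. The first is the posterior correction formula, see Elkan [2001] and Saerens et al. [2002] for changed class priors and Tasche [2022] for general shifts. The second is the additive shift of the log-odds in case-control sampling, see Fithian and Hastie [2014, Section 2] and, recently, Hosseininasab and Shugan [2026, Lemma 1].

Our argument is closest to the first form, and the principle behind it is the inverse probability weighting of Horvitz and Thompson [1952]. The cancellation is the one by which von Neumann [1951] obtains a fair coin from a biased one. What we add is the observation that, for labels $y=\pm1$, the weights can be scaled to equal $1-ys$, where $s$ is Hein's selection index. The numerator and the denominator in his theorem are then two moments of the weighted distribution and can be read off directly.

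## 1.2 The selection model

Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$, and let $S\in\{0,1\}$ indicate whether the pair is selected for training. The test distribution is the law of $(X,Y)$, and the training distribution is its law given $S=1$. We write $\mathrm P_{\rm te}$ for the law of $X$, so that $d\mathrm P_{\rm te}(x)=p_{\rm te}(x)\,dx$ if there is a density. The selection probabilities are denoted by

$$
w_y(x)=p(S=1|y,x).
$$

If they are positive, then so is their average $p(S=1|x)$, and Bayes' rule reads

$$
p(y|x,S=1)=\frac{w_y(x)\,p(y|x)}{p(S=1|x)}. \tag{1.1}
$$

As usual, pointwise statements refer to versions of the conditional probabilities for which (1.1) holds at every $x$.

The regression functions and Bayes classifiers are

$$
\begin{aligned}
\eta_{\rm tr}(x)&=\sum_{y=\pm1} y\,p(y|x,S=1), & b_{\rm tr}(x)&=\operatorname{sign}\eta_{\rm tr}(x),\\
\eta_{\rm te}(x)&=\sum_{y=\pm1} y\,p(y|x), & b_{\rm te}(x)&=\operatorname{sign}\eta_{\rm te}(x).
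\end{aligned}
$$

A classifier has to return a label, so we let $\operatorname{sign}0$ be either of $\pm1$. The convention $\operatorname{sign}0=0$ is treated after the proof. The test risk of a classifier $f$ is $R(f)=\mathrm P(f(X)\ne Y)$.

The Bayes classifiers *agree* at $x$ if $b_{\rm tr}(x)\,\eta_{\rm te}(x)\ge0$. This means that either $b_{\rm tr}(x)=b_{\rm te}(x)$, or $\eta_{\rm te}(x)=0$ and both labels are optimal for the test distribution.

## 1.3 Agreement of the Bayes classifiers and the excess risk

The result depends on the selection probabilities through a single function.

**Definition 1.1** [Hein, 2009] *The **selection index** is*

$$
s(x)=\frac{w_+(x)-w_-(x)}{w_+(x)+w_-(x)}.
$$

**Theorem 1.2** [Hein, 2009, Theorem 1.3] *Suppose that $w_+$ and $w_-$ are positive on $\mathcal X$.*

*(i) At every $x$ one has $1-s(x)\eta_{\rm tr}(x)>0$ and*

$$
\eta_{\rm te}(x)=\frac{\eta_{\rm tr}(x)-s(x)}{1-s(x)\eta_{\rm tr}(x)}.
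$$

*(ii) Agreement at $x$ is equivalent to $|\eta_{\rm tr}(x)|\ge\operatorname{sign}(\eta_{\rm tr}(x))\,s(x)$.*

*(iii) With $D=\{x:\ |\eta_{\rm tr}(x)|<\operatorname{sign}(\eta_{\rm tr}(x))\,s(x)\}$,*

$$
R(b_{\rm tr})=R(b_{\rm te})+\int_D\left|\frac{\eta_{\rm tr}(x)-s(x)}{1-s(x)\eta_{\rm tr}(x)}\right|d\mathrm P_{\rm te}(x).
$$

**Proof:** Fix $x$ and multiply (1.1) by $1-ys=2w_{-y}/(w_++w_-)$. The product $w_yw_{-y}$ is the same for both labels, so

$$
(1-ys)\,p(y|x,S=1)=c\,p(y|x) \tag{1.2}
$$

with some $c>0$ independent of $y$. Summing (1.2) against $1$ and against $y$, and using $y^2=1$, we get

$$
1-s\eta_{\rm tr}=c,\qquad \eta_{\rm tr}-s=c\,\eta_{\rm te}. \tag{1.3}
$$

This is (i). The second equation multiplied by $b_{\rm tr}$ is $|\eta_{\rm tr}|-b_{\rm tr}s=c\,b_{\rm tr}\eta_{\rm te}$, which gives (ii).

At $x$, a label $b$ is wrong with probability $\sum_y\frac12(1-by)\,p(y|x)=\frac12(1-b\,\eta_{\rm te})$. Hence the error probability of $b_{\rm tr}$ exceeds that of $b_{\rm te}$ by $\frac12(|\eta_{\rm te}|-b_{\rm tr}\eta_{\rm te})$. By (ii) this equals $|\eta_{\rm te}|$ on $D$ and $0$ elsewhere. Integrating and inserting (i) gives (iii). ∎

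Equation (1.2) has a sampling interpretation. Send each training point through the selection mechanism a second time, but present it with the opposite label. A point survives both rounds with probability $w_+(x)w_-(x)$, whatever its true label is. The survivors therefore have the conditional label distribution of the test data.

**Ties** Hein expresses agreement by $\eta_{\rm tr}\eta_{\rm te}\ge0$, which is our condition $b_{\rm tr}\eta_{\rm te}\ge0$ under the convention $\operatorname{sign}0=0$. The proof of (ii) uses only $b_{\rm tr}\eta_{\rm tr}=|\eta_{\rm tr}|$, so it establishes this version as well.

Statement (iii), on the other hand, is true in general only if ties are resolved by a label. Let $\mathcal X$ be a single point with $p(+|x)=\frac13$, $w_+=1$ and $w_-=\frac12$. Then $\eta_{\rm tr}=0$, $s=\frac13$ and $R(b_{\rm te})=\frac13$. For $\operatorname{sign}0=+1$ and $\operatorname{sign}0=-1$ the formula gives the correct risks $\frac23$ and $\frac13$. For $\operatorname{sign}0=0$ it would give $\frac13$, whereas the output $0$ has risk $1$, or $\frac12$ if it is read as a coin toss. The example also shows that, for a label-valued $b_{\rm tr}$, the conditions $\eta_{\rm tr}\eta_{\rm te}<0$ and $b_{\rm tr}\eta_{\rm te}<0$ can differ at a tie. The original proof identifies them, and ours does not need this step.

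Equations (1.3) also yield the corrected threshold and the risk bound of Hein [2009, Theorem 1.5 and Corollary 1.4].

**Corollary 1.3** *Under the assumption of Theorem 1.2 one has $b_{\rm te}=\operatorname{sign}(\eta_{\rm tr}-s)$. If in addition $|s|\le\delta$ on $\mathcal X$, then*

$$
R(b_{\rm tr})\le R(b_{\rm te})+\delta\,\mathrm P_{\rm te}\big(|\eta_{\rm tr}|<\delta\big).
$$

**Proof:** The first claim follows by taking signs in $\eta_{\rm tr}-s=c\,\eta_{\rm te}$. On $D$ we have $b_{\rm tr}s=|s|$, and thus $|\eta_{\rm tr}|<|s|\le\delta$ and $c=1-|s||\eta_{\rm tr}|$. Since $s^2\le1$,

$$
c\,|\eta_{\rm te}|=|s|-|\eta_{\rm tr}|\le|s|-s^2|\eta_{\rm tr}|=c\,|s|.
$$

So the integrand in (iii) is at most $\delta$ on $D$, and $D\subset\{|\eta_{\rm tr}|<\delta\}$. ∎

## 1.4 Difference to earlier arguments

We know of no published proof of the whole theorem other than Hein's. We compare ours with it and with the arguments one can assemble from the two known forms of Bayes' rule.

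**The original proof** Hein starts from (1.1), in which the unknown $p(+|x)$ also occurs inside $p(S=1|x)$, and solves for it. He then rewrites the resulting quotient in terms of $\eta_{\rm te}$, $\eta_{\rm tr}$ and $s$. Both calculations are left to the reader. The sign of the denominator is checked separately, and the general excess risk formula is quoted. In our proof no equation is solved and no quotient is simplified. The denominator is positive because it equals $c$, and the risk is computed within the proof.

**Log-odds** The shift formula in Fithian and Hastie [2014] can be rewritten as

$$
\operatorname{artanh}\eta_{\rm te}=\operatorname{artanh}\eta_{\rm tr}-\operatorname{artanh}s .
$$

This view of Bayes' rule is old. The index $s$ has the form of the measure of factual support of Kemeny and Oppenheim [1952], and the associated combination rule appears in work on certainty factors [Heckerman, 1985]. To obtain (i) in this way one converts three logarithms of ratios, applies the subtraction theorem for $\tanh$, and deals with the noise-free points $\eta_{\rm tr}=\pm1$, where the log-odds are infinite. Our proof needs none of these steps, and it never divides by a class probability.

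**Posterior correction** The formula in Tasche [2022, Sections 3 and 6] amounts to normalizing the numbers $p(y|x,S=1)/w_y$. Equation (1.2) has the same content. With the weights $1/w_y$, however, one still has to subtract two compound fractions and change variables to $\eta_{\rm tr}$ and $s$. With the weights $1-ys$, the two sums (1.3) are already the expressions in the theorem.

## 1.5 Conclusion

Hein's theorem reduces to the statement that $(1-ys)\,p(y|x,S=1)$ is a positive multiple of $p(y|x)$. The total mass gives the denominator of his formula, the first moment gives the numerator, and the sign of the first moment decides agreement. The theorem was elementary to begin with, and every proof of it rests on Bayes' rule. The gain is that the algebra between Bayes' rule and the statement is replaced by two sums, with no additional assumption and no auxiliary result.

## References

C. Elkan. The foundations of cost-sensitive learning. In *Proc. of the 17th Int. Joint Conf. on Artificial Intelligence*, pages 973–978, 2001.

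W. Fithian and T. Hastie. Local case-control sampling: efficient subsampling in imbalanced data sets. *Annals of Statistics*, 42:1693–1724, 2014.

D. Heckerman. Probabilistic interpretations for MYCIN's certainty factors. In *Proc. of the Workshop on Uncertainty and Probability in Artificial Intelligence*, pages 9–20, 1985.

J. J. Heckman. Sample selection bias as a specification error. *Econometrica*, 47:153–161, 1979.

M. Hein. Binary classification under sample selection bias. In J. Quiñonero-Candela, M. Sugiyama, A. Schwaighofer, and N. D. Lawrence, editors, *Dataset Shift in Machine Learning*. MIT Press, 2009. Statement numbers refer to the author's preprint.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 47:663–685, 1952.

A. Hosseininasab and S. M. Shugan. Learning under localized minority imbalance. arXiv:2610.04936, 2026.

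J. G. Kemeny and P. Oppenheim. Degree of factual support. *Philosophy of Science*, 19:307–324, 1952.

M. Saerens, P. Latinne, and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Computation*, 14:21–41, 2002.

D. Tasche. Factorizable joint shift in multinomial classification. *Machine Learning and Knowledge Extraction*, 4:779–802, 2022.

J. von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12:36–38, 1951.

B. Zadrozny. Learning and evaluating classifiers under sample selection bias. In *Proc. of the 21st Int. Conf. on Machine Learning*, 2004.
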